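# Approximation schemes for generalized tree and tour covers in minor-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an edge-weighted graph $G=(V,E)$ and a set $D\subseteq E$, the generalized tree (resp. tour) cover problem asks for a cheapest tree (resp. closed walk) containing an end of every edge of $D$. We show that both problems have a polynomial-time approximation scheme on every class of graphs that excludes a fixed minor. The costs are arbitrary nonnegative rationals and $D$ is any subset of $E$.

The proof has three parts. The first holds in all graphs. It produces a polynomial list of vertex sets, each spanned by a tree of cost $O(1/\varepsilon)$ times the optimum, one of which contains a near-optimal vertex cover of $D$. The second finds a cheap set of Steiner vertices in a minor-free graph. The third shows that, in such a graph, contracting an $\varepsilon$ fraction of the cost of any prescribed spanning tree can reduce the treewidth to $O(\varepsilon^{-1}\log n)$.

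## Introduction

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices with costs $c:E\to\mathbb Q_+$, and let $D\subseteq E$. A *tree cover* (resp. *tour cover*) of $D$ is a tree (resp. closed walk), possibly a single vertex, that contains an end of every edge of $D$. The *generalized tree* (resp. *tour*) *cover problem* is to find one of minimum cost.

The case $D=E$ is due to Arkin, Halldórsson and Hassin [2]. Könemann, Konjevod, Parekh and Sinha [23] obtained the factor 3 for trees and tours, and Fujito [17] the factor 2 for trees. Nguyen [26] studied arbitrary $D$ and adapted the rounding of [23] to it. When $D$ consists of pendant edges, the generalized problems become Steiner tree and subset TSP. Hence they have no polynomial-time approximation scheme (PTAS) in general graphs unless $P=NP$ [6, 27].

Schemes are known for embedded graphs. Cohen-Addad, Colin de Verdière, Klein, Mathieu and Meierfrankenfeld [14] gave them for $D=E$ in graphs of bounded genus. Bateni, Demaine, Hajiaghayi and Marx [5] gave one for planar group Steiner tree with groups on faces, which includes planar generalized tree cover. For graphs that only exclude a minor, Le [24] and Cohen-Addad, Filtser, Klein and Le [15] treated subset TSP, where the vertices to visit are given in advance. We prove the following.

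**Theorem 1** *For every fixed $h$ and $\varepsilon>0$, the generalized tree and tour cover problems on $K_h$-minor-free graphs can be approximated within a factor $1+\varepsilon$ in polynomial time. The exponent of the running time depends on $h$ and $\varepsilon$.*

Thus, unless $P=NP$, these problems have a PTAS on a minor-closed class exactly when the class omits some graph. We claim no priority for the special cases of Steiner tree and subset TSP.

The usual method finds a cheap subgraph containing a near-optimal solution, and then contracts a small part of it to reduce the treewidth [10, 16]. Here this meets three obstacles.

- There are no fixed terminals around which to build the subgraph. Section 1 supplies them by an approximate analogue of the Nemhauser–Trotter theorem [25].
- The subgraph must contain good Steiner trees, and the constructions of [9, 10] use an embedding. Section 2 gives one that does not.
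- The edges of $D$ cannot be deleted, and they may be too expensive to contract. Section 3 reduces the treewidth by contracting only edges of a given spanning tree.

Section 4 combines these results.

We use the following notation. The shortest-path distance in $G$ is $d$, and $\delta(S)$ is the set of edges with exactly one end in $S$. For $A\subseteq P\subseteq V$, let $\mathrm{st}_P(A)$ be the least cost of a tree containing $A$ in the complete graph on $P$ with costs $d$. Put $\mathrm{st}(A)=\mathrm{st}_V(A)$ and $\mathrm{mst}(A)=\mathrm{st}_A(A)$, and recall that $\mathrm{mst}(A)\le2\,\mathrm{st}(A)$.

We take $0<\varepsilon\le1$ and $h\ge4$. A *constant* depends only on $h$ and $\varepsilon$. By contracting edges of cost zero we assume $c>0$. An edge of $D$ may then be a loop, which forces its vertex into the cover. By trying all vertices, we may assume that we know a vertex $r$ of an optimal solution. Let $\tau$ be the least cost of a tree cover containing $r$. It is a lower bound for both problems, and we assume $\tau>0$, since otherwise $r$ alone is a cover.

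## 1 Restricting the choice of the vertex cover

In this section $G$ is an arbitrary graph. For $Y\subseteq V$, let $\Gamma(Y)$ be the set of vertices joined to a vertex of $Y$ by an edge of $D$. A cover that avoids $Y$ must contain $\Gamma(Y)$.

### 1.1 Linear programming relaxation

Consider vectors $x\in[0,1]^E$ and $y\in[0,1]^V$ with

$$x(\delta(S))\ge y_v\quad\text{for all } v\in S\subseteq V\setminus\{r\}.\tag{1}$$

The metric minimum spanning tree on a terminal set costs at most twice the cut relaxation of the Steiner tree problem [18]. So (1) implies, for every $\theta>0$,

$$\mathrm{mst}\big(\{r\}\cup\{v: y_v\ge\theta\}\big)\le 2cx/\theta.\tag{2}$$

Minimize $cx$ subject to (1) and $y_u+y_v\ge1$ for all $uv\in D$. Taking $\theta=1/2$ in (2) gives a vertex cover $X_0\ni r$ of $D$ with $\mathrm{mst}(X_0)\le4\tau$. Doubling this tree and shortcutting gives a cyclic order $r=u_0,u_1,\dots,u_q=r$ of $X_0$ with

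$$L:=\sum_{l<q}d(u_l,u_{l+1})\le8\tau .$$

This order defines a tour cover, so optimal tree and tour covers through $r$ cost at most $L$.

For $0\le i<j\le q$, introduce a variable $z_{ij}\in[0,1]$ and put $\ell_{ij}=\sum_{i\le l<j}d(u_l,u_{l+1})$. The pair $(i,j)$ *skips* $u_l$ if $i<l<j$. Let $s_l(z)=\sum_{i<l<j}z_{ij}$, so that $s_0(z)=s_q(z)=0$. Let $\mathcal Q$ be the polytope of all $(x,y,z)$ satisfying (1) and

$$cx\le L,\qquad s_l(z)\le y_v\quad\text{for all } l\text{ and all }v\in\Gamma(\{u_l\}).$$

For $X\subseteq X_0$, define the linear function

$$f_X(z)=\sum\{\ell_{ij}z_{ij} : (i,j)\text{ skips a vertex of }X\}.$$

It will bound the cost of forcing $X$ into a solution. Fix $\theta=\varepsilon/24$. Call $X$ *admissible* if $r\in X$ and $\mathrm{st}(\{r\}\cup\Gamma(X_0\setminus X))\le2L/\theta$.

**Lemma 1** *For every $(x,y,z)\in\mathcal Q$, the set $X=\{u_l: s_l(z)<\theta\}$ is admissible and $f_X(z)\le2\theta L$.*

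**Proof:** We have $r\in X$, and $y_v\ge\theta$ for every $v\in\Gamma(X_0\setminus X)$. So $X$ is admissible by (2).

Fix $l<q$. Let $a\le l$ be the largest index with $u_a\in X$, and let $b>l$ be the smallest index with $u_b\in X$. If $i\le l<j$ and $(i,j)$ skips a vertex of $X$, then it skips $u_a$ or $u_b$. Thus the coefficient of $d(u_l,u_{l+1})$ in $f_X(z)$ is at most $s_a(z)+s_b(z)\le2\theta$. Summing over $l$ gives the bound. $\square$

### 1.2 Algorithm

We do not know which point of $\mathcal Q$ describes the optimum. We therefore use the ellipsoid method, in the manner of Carr and Vempala [13], to answer all points at once.

**(1)** Run the ellipsoid method on the system

$$(x,y,z)\in\mathcal Q,\qquad f_X(z)\ge3\theta L\quad\text{for all admissible }X.$$

If the current point is outside $\mathcal Q$, return a violated inequality of $\mathcal Q$. Otherwise return the inequality of the set $X$ from Lemma 1.

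**(2)** For every set $X$ returned in step (1), output the pair $(X,U)$ with $U=X_0\cup\Gamma(X_0\setminus X)$.

The inequalities (1) are separated by minimum cut computations, so the algorithm runs in polynomial time [20].

### 1.3 Performance guarantee

**Theorem 2** *Every pair $(X,U)$ in the output has $r\in X\subseteq U$ and $\mathrm{st}(U)\le400\tau/\varepsilon$, and every edge of $D$ has an end in $X$ or both ends in $U$.*

*If $Z$ is the vertex set of an optimal tree or tour cover through $r$, then for some pair in the output, every vertex of $X$ can be connected to $Z$ by edges of total cost at most $\varepsilon\tau$.*

**Proof:** Admissibility gives $\mathrm{st}(U)\le L+2L/\theta\le400\tau/\varepsilon$. An edge of $D$ has an end in $X_0$. If this end is not in $X$, the other end lies in $\Gamma(X_0\setminus X)$. This proves the first statement.

By Lemma 1 the oracle rejects every point, so the ellipsoid method declares the system infeasible. The same run is valid for the subsystem consisting of $\mathcal Q$ and the inequalities actually returned. Hence this subsystem is infeasible too.

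Let $x$ be the incidence vector of a spanning tree of the optimal cover, and let $y$ be that of $Z$. Put $z_{ij}=1$ when $i<j$ are consecutive among the indices $l$ with $u_l\in Z$, and $z_{ij}=0$ otherwise. Then $s_l(z)=0$ if $u_l\in Z$. If $u_l\notin Z$, then $s_l(z)=1$ and $\Gamma(\{u_l\})\subseteq Z$. So $(x,y,z)\in\mathcal Q$, and some returned set $X$ satisfies $f_X(z)<3\theta L\le\varepsilon\tau$.

For each pair $(i,j)$ with $z_{ij}=1$ that skips a vertex of $X$, take a walk through $u_i,\dots,u_j$ of length $\ell_{ij}$. These walks connect $X\setminus Z$ to $Z$, and their total length is $f_X(z)$. $\square$

## 2 Choosing the Steiner vertices

From now on $G$ is $K_h$-minor-free. Put $k=2^{\lceil1/\varepsilon\rceil}$. We use three known results.

**(A)** (Borchers and Du [8].) For every $Z\subseteq V$, there is a connected hypergraph on $Z$ whose hyperedges $A$ have between $2$ and $k$ vertices and satisfy $\sum_A\mathrm{st}(A)\le(1+\varepsilon)\,\mathrm{st}(Z)$.

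**(B)** (Klein, Plotkin and Rao [22].) There is $\beta=\beta(h)$ with the following property. For every $\sigma>0$, there is a random partition of $V$ into connected *clusters* of $d$-diameter at most $\sigma$, in which each edge $e$ joins different clusters with probability at most $\beta c_e/\sigma$. The partition is determined by $O(h)$ random offsets, each with polynomially many inequivalent values, so its distribution can be listed in polynomial time.

**(C)** (van den Heuvel et al. [21].) For every $s$, one can order the vertices of a $K_h$-minor-free graph in polynomial time so that $|R(v)|\le\omega(h,s)$ for all $v$. Here $R(v)$ is the set of vertices $u$ that are the smallest vertex on some path from $v$ to $u$ with at most $s$ edges. In particular $v\in R(v)$.

### 2.1 One scale

We apply (C) to a graph of clusters, an idea also used by Bourneuf and Pilipczuk [12].

**Lemma 2** *Given $N\subseteq V$ and $\Delta>0$, one can list in polynomial time the distribution of a random set $P\supseteq N$ with the following properties. Its size is at most a constant times $|N|$, and all its vertices are within distance $3\Delta$ of $N$. For each $A\subseteq N$ with $|A|\le k$ and $\mathrm{st}(A)\le2\Delta$, with probability at least $1-\varepsilon$,*

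$$\mathrm{st}_P(A)\le\mathrm{st}(A)+\varepsilon\Delta .$$

**Proof:** Apply (B) with $\sigma=\varepsilon\Delta/(11k)$, and choose a representative vertex in each cluster. Contracting the clusters gives a minor of $G$. Order it by (C) with $s=\lceil22\beta k/\varepsilon^2\rceil$. Let $\mathcal H$ be the union of the sets $R(C)$ over all clusters $C$ that meet $N$.

For each $C\in\mathcal H$ and each nonempty set $B$ of at most $k$ representatives of clusters in $R(C)$, compute an optimal Steiner tree for $B$. Let $P$ consist of $N$, these sets $B$, and the *branch vertices* (those of degree at least 3) of these trees. Then discard the vertices at distance more than $3\Delta$ from $N$. We have $|P|\le(1+2k\omega2^\omega)|N|$.

Let $T$ be an optimal Steiner tree for $A$ in $G$, where we may assume $|A|\ge2$. By Markov's inequality, with probability at least $1-\varepsilon$, at most $s$ edges of $T$ join different clusters. Assume this happens. These edges and the clusters meeting $T$ form a connected graph $\hat T$.

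*Mark* a cluster $C$ if it is the smallest cluster on some path of $\hat T$ from a cluster meeting $A$ to $C$. Marked clusters belong to $\mathcal H$. Mark a vertex of $T$ if its cluster is marked. All vertices of $A$, and hence all leaves of $T$, are marked.

Delete the marked vertices from $T$ and take a component that contains a branch vertex of $T$. This component, together with its incident edges, is called a *bush*. Its leaves are marked, and there are at most $k$ of them.

We claim that the clusters of these leaves all lie in $R(C^*)$ for one $C^*\in\mathcal H$. Let $J$ be the set of clusters of the non-leaf vertices of the bush. These clusters are unmarked, and $J$ is connected in $\hat T$. The cluster $C$ of a leaf is marked and adjacent to $J$. If $\min J<C$, we could extend the path that marks $C$ through $J$, and so mark $\min J$. Hence $C<\min J$. Let $C^*$ be the largest cluster of a leaf. Every other cluster of a leaf is then the smallest on a path to it from $C^*$ through $J$. This proves the claim.

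Now cut $T$ at the vertices of $A$, at the marked branch vertices and at the leaves of the bushes. Each resulting piece is a bush or a path with marked ends. There are at most $k$ branch vertices and their degrees sum to at most $3k$, so the bushes have at most $3k$ leaves in total. Thus there are at most $5k$ cutting and branch vertices, and the pieces have at most $10k$ leaves in total.

Replace each piece by an optimal Steiner tree on the representatives of the clusters of its leaves. Join each vertex of $A$ to the representative of its cluster. The result is connected and costs at most

$$\mathrm{st}(A)+11k\sigma=\mathrm{st}(A)+\varepsilon\Delta\le3\Delta .$$

By the claim, the trees for the bushes can be taken among those computed above. The trees for the paths are shortest paths between representatives of clusters in $\mathcal H$. All these vertices are within $3\Delta$ of $A$, so none was discarded. Hence $\mathrm{st}_P(A)\le\mathrm{st}(A)+\varepsilon\Delta$. $\square$

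### 2.2 Summing over the scales

Fix $U\subseteq V$. Applying Lemma 2 around all of $U$ at every scale would lose a logarithmic factor, which the running time in Section 4 cannot absorb. We apply it only where Steiner vertices are useful.

Call $A\subseteq U$ *$\Delta$-bent* if

$$|A|\le k,\qquad\mathrm{st}(A)\le\Delta,\qquad\mathrm{mst}(A)>\mathrm{st}(A)+\varepsilon\Delta .$$

In the union of the $\Delta$-bent sets, let $N_\Delta$ be a maximal subset whose pairwise distances exceed $\rho=\varepsilon\Delta/k$. The next lemma is in the spirit of the lightness arguments of [4, 11].

**Lemma 3** *The sum of $\Delta|N_\Delta|$ over all $\Delta=2^i$, $i\in\mathbb Z$, is at most a constant times $\mathrm{st}(U)$.*

**Proof:** View each edge $e$ as a segment of length $c_e$. A *network* is a finite metric tree $Q$ with a 1-Lipschitz map into this space. We write $|Q|$ for its length, $d_Q$ for its own metric, and $d$ for distances between images. Let $\Lambda(t)$ be the infimum of the lengths of networks passing within distance $t$ of every vertex of $U$. Then $\Lambda$ is nonincreasing and $0\le\Lambda\le\mathrm{st}(U)$.

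Put $\mu=\rho/16$ and $b=13k/\varepsilon$. We show that

$$\Lambda(\mu)-\Lambda(4\Delta)\ge\frac{\mu|N_\Delta|}{14b}.\tag{3}$$

This suffices, because the left sides telescope to at most $\lceil\log_2(64k/\varepsilon)\rceil\,\mathrm{st}(U)$.

Assume $N_\Delta\ne\emptyset$, and let $Q_0$ be a network passing within $\mu$ of every vertex of $U$. For each $a\in U$, choose a point of $Q_0$ within $\mu$ of $a$, and take the closed $d_{Q_0}$-ball of radius $\mu$ around it. Let $Q$ be a minimal closed subtree meeting all these balls. Every $a\in U$ then has a point $a'\in Q$ with $d(a,a')\le2\mu$. The tree $Q$ is not a single point, since a bent set has $\mathrm{mst}(A)>\varepsilon\Delta>4k\mu$.

Let $\ell$ be the number of leaves of $Q$. By minimality, each leaf is the only point of $Q$ in one of the balls. So it starts a path of length $\mu$ in $Q_0$ outside $Q$. These paths are disjoint, and hence $|Q|\le|Q_0|-\mu\ell$.

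The points $p'$ with $p\in N_\Delta$ are more than $\rho/2$ apart, so a path of length $6\Delta$ in $Q$ contains at most $b$ of them. Call $p$ *inner* if $p'$ is at $d_Q$-distance more than $3\Delta$ from every leaf and branch point. Since $Q$ consists of at most $2\ell$ unbranched paths, at most $4b\ell$ points of $N_\Delta$ are not inner. If these make up at least half of $N_\Delta$, then $|Q|\le|Q_0|-\mu|N_\Delta|/(8b)$, which is the required saving.

Suppose instead that at least half of the points are inner. For an inner point $p$, let $I_p$ be the path of length $6\Delta$ in $Q$ centred at $p'$. Take a bent set $A\ni p$, and define a *chord* $u_pv_p$ as follows.

(i) If $a'\notin I_p$ for some $a\in A$, put $u_p=p'$ and $v_p=a'$. Then $d(u_p,v_p)\le\Delta+4\mu\le3\Delta-\mu$.

(ii) Otherwise, let $u_p$ and $v_p$ be the two extreme points $a'$, $a\in A$, along $I_p$. Then $\mathrm{mst}(A)\le d_Q(u_p,v_p)+4(k-1)\mu$ and $d(u_p,v_p)\le\mathrm{st}(A)+4\mu$. Therefore $d_Q(u_p,v_p)-d(u_p,v_p)\ge\varepsilon\Delta-4k\mu\ge\mu$.

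Draw an arc from $p$ to another inner point $q$ if $I_q$ meets $I_p\cup\{v_p\}$. At most $2b$ of the paths $I_q$ meet $I_p$, and at most $b$ contain $v_p$. So outdegrees are at most $3b$, and there is an independent set $N^*$ of size at least $|N_\Delta|/(2(6b+1))\ge|N_\Delta|/(14b)$.

Process the points $p\in N^*$ one at a time. By independence, when $p$ is processed, $v_p$ is still present and $I_p$ is still intact and unbranched. Add the chord as a new segment of length $d(u_p,v_p)$, mapped to a shortest path. In case (i), the cycle created contains one half of $I_p$, and we delete the interior of that half. In case (ii), we delete the interior of the part of $I_p$ between $u_p$ and $v_p$.

Each step leaves a network and saves at least $\mu$. Every deleted point is within $3\Delta$ of a surviving point, so the final network passes within $3\Delta+2\mu\le4\Delta$ of every vertex of $U$. Taking the infimum over $Q_0$ proves (3). $\square$

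### 2.3 Performance guarantee

**Theorem 3** *Let $G$ be $K_h$-minor-free and $U\subseteq V$. For fixed $h$ and $\varepsilon$, one can compute in polynomial time a list of sets $P\supseteq U$, each with $\mathrm{st}(P)$ at most a constant times $\mathrm{st}(U)$, such that for every $Z\subseteq U$ some $P$ in the list satisfies $\mathrm{st}_P(Z)\le(1+17\varepsilon)\,\mathrm{st}(Z)$.*

**Proof:** Let $\Delta$ range over the powers of 2 between $\min_ec_e$ and $2c(E)$. Their number is polynomial in the input size. Since $k$ is constant, each $N_\Delta$ can be computed in polynomial time. Let $P_\Delta$ be the random set given by Lemma 2 for $N_\Delta$, and put $P=U\cup\bigcup_\Delta P_\Delta$. We sample all the $P_\Delta$ from one uniform number in $[0,1]$. Then $P$ has polynomially many possible values, and these form the list.

We have $\mathrm{st}(P)\le\mathrm{st}(U)+\sum_\Delta3\Delta|P_\Delta|$. By Lemmas 2 and 3, this is at most a constant times $\mathrm{st}(U)$.

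Let $A$ be a hyperedge given by (A) for $Z$, and choose $\Delta$ with $\Delta/2<\mathrm{st}(A)\le\Delta$. If $A$ is not $\Delta$-bent, then $\mathrm{st}_P(A)\le\mathrm{mst}(A)\le\mathrm{st}(A)+\varepsilon\Delta$.

If $A$ is $\Delta$-bent, move each of its vertices by at most $\rho$ to a vertex of $N_\Delta$. The resulting set $A'$ has $\mathrm{st}(A')\le\mathrm{st}(A)+\varepsilon\Delta\le2\Delta$. With probability at least $1-\varepsilon$,

$$\mathrm{st}_P(A)\le\mathrm{st}_P(A')+\varepsilon\Delta\le\mathrm{st}(A)+3\varepsilon\Delta .$$

In every outcome, $\mathrm{st}_P(A)\le\mathrm{mst}(A)\le\mathrm{st}(A)+\Delta$.

In both cases, then, the expectation of $\mathrm{st}_P(A)$ is at most $\mathrm{st}(A)+4\varepsilon\Delta\le(1+8\varepsilon)\,\mathrm{st}(A)$. Summing over the hyperedges bounds the expectation of $\mathrm{st}_P(Z)$ by $(1+8\varepsilon)(1+\varepsilon)\,\mathrm{st}(Z)\le(1+17\varepsilon)\,\mathrm{st}(Z)$. $\square$

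## 3 Contracting edges of a spanning tree

Separators made of a few cheap connected pieces were used for the TSP in [3, 19]. We need the pieces to lie in a prescribed forest, and their cost to be bounded in terms of that forest alone. We adapt the separator argument of Alon, Seymour and Thomas [1]. Put $\kappa=12h^3$.

### 3.1 Separators

**Lemma 4** *Let $H$ be $K_h$-minor-free, $A\subseteq V(H)$, and $m\ge1$ an integer. Let $T$ be a spanning forest of $H$ with positive costs and at most $m^2$ components. One can find in polynomial time a subforest $F$ of $T$ with at most $\kappa m$ components and $c(F)\le\kappa\,c(T)/m$, such that each component of $H-V(F)$ contains at most $|A|/2$ vertices of $A$.*

**Proof:** If $T$ has an edge, scale the costs so that $c(T)=m^2$. Root each component of $T$ and call the roots *centres*. Process the other vertices from the leaves upwards. The load of a vertex is the cost of its parent edge plus the loads of its children that are not centres. A vertex whose load exceeds 1 becomes a centre. These centres account for disjoint sets of edges, so there are at most $2m^2$ centres in all.

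Contract each component of $T$ minus the centres to one vertex, called a *twig*. Its weight $w$ is the load of its top vertex, which is at most 1. Its *own centre* is the parent of that top vertex. Give each centre weight 1. We now work in this minor of $H$, whose total weight is at most $3m^2$.

For a vertex set $S$, let $\bar S$ be $S$ together with the own centres of its twigs. Call a set *heavy* if it represents more than $|A|/2$ vertices of $A$. It suffices to find $S$ with $w(\bar S)\le\kappa m$ whose removal leaves no heavy component. Indeed, the centres and twigs of $\bar S$, with the parent edges of these twigs, then form $F$.

Put $a=6hm$. Call $X$ *small* if $w(X)\le a$ and $w(\bar X)\le ha$. We maintain:

- a heavy connected set $K$;
- disjoint, connected, pairwise adjacent sets $C_1,\dots,C_j$ outside $K$;
- small sets $X_i\subseteq C_i$ whose union contains the set $\partial K$ of outside neighbours of $K$.

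Initially $j=0$ and $K$ is the heavy component. If there is none, take $S=\emptyset$.

At the start of each round, discard every $C_i$ that has no neighbour in $K$. The remaining sets and $K$ form a complete minor, so $j\le h-2$. We use the following observation.

(∗) *Suppose that $X\subseteq K$, that $w(X)\le a$, and that $\bar X\cap K=X$. Then $X$ is small.*

Indeed, a twig is adjacent to its own centre. So $\bar X\subseteq X\cup\partial K$, and $w(\partial K)\le ja$.

Form a graph $K'$ from $K$ by contracting each centre in $K$ with those of its own twigs that lie in $K$. We identify the nodes of $K'$ with the corresponding subsets of $K$. For each $i$, take the breadth-first layers of $K'$, where the first layer consists of the nodes adjacent to $C_i$. One of the first $2m$ layers, possibly empty, has weight at most $3m/2$. Call it $Y_i$, and let $B_i$ be the union of the layers up to and including it. By (∗), $Y_i$ is small.

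If removing $\bigcup_i(X_i\cup Y_i)$ leaves no heavy component, output this set. Otherwise the heavy component $K^*$ lies in $K$. For each $i$, it is either contained in $B_i$ or disjoint from $B_i$.

*Case 1: $K^*$ is disjoint from some $B_i$.* Replace $C_i$ by $C_i\cup B_i$, replace $X_i$ by $Y_i$, and replace $K$ by the component of $K\setminus B_i$ containing $K^*$. Within the new $C_i$, only vertices of $Y_i$ can have neighbours in the new $K$. So the invariants hold.

*Case 2: $K^*\subseteq B_i$ for all $i$.* Choose a node $v$ of $K'$ in $K^*$. For each $i$, take a path of at most $2m$ nodes from $v$ to a node adjacent to $C_i$. Lift these paths to $K$: in a node with a centre, use the centre and at most two twigs per path. If $j=0$, take only the centre of $v$, or $v$ itself when it is a twig.

We obtain a connected set $C_{j+1}$ of weight at most $a$ that is adjacent to every $C_i$. It is small by (∗). Put $X_{j+1}=C_{j+1}$. If $K\setminus C_{j+1}$ has a heavy component, make it the new $K$. Otherwise output $X_1\cup\dots\cup X_{j+1}$.

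Each round shrinks $K$, so the procedure stops. Its output $S$ is a union of at most $2h$ small sets. Hence $w(\bar S)\le2h^2a=\kappa m$. $\square$

### 3.2 Treewidth

**Theorem 4** *Let $H$ be a $K_h$-minor-free graph on at most $n$ vertices, $n\ge2$. Let $T$ be a spanning tree of $H$ with positive costs, and let $0<\eta\le1$. One can find in polynomial time a set $F\subseteq E(T)$ with $c(F)\le\eta\,c(T)$, and a tree decomposition of $H/F$ of width $O(h^3\eta^{-1}\log n)$.*

**Proof:** Fix an integer $m\ge4\kappa$. We prove the following by induction on $p$. Suppose that $T$ is a spanning forest each of whose components meets a set $B$, where $|B|\le4\kappa m$ and $|V(H)\setminus B|<2^p$. Then there is $F\subseteq E(T)$ with $c(F)\le2\kappa p\,c(T)/m$ such that $H/F$ has a tree decomposition with bags of size at most $6\kappa m$, whose root bag contains the image of $B$.

For $p=0$, one bag suffices. For $p>0$, note that $T$ has at most $m^2$ components. Apply Lemma 4 with $A=B$ and with $A=V(H)\setminus B$, and let $F_0$ be the union of the two forests. Contract its components to obtain a set $B_0$ of at most $2\kappa m$ vertices.

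For each component $K$ of $H-V(F_0)$, let $H_K$ be the graph on $K\cup B_0$ formed by the edges with an end in $K$. Let $T_K$ consist of those edges of $H_K$ that belong to $T$, and put $B_K=B_0\cup(B\cap K)$. Then $H_K$ is a minor of $H$, and every component of its spanning forest $T_K$ meets $B_K$. Moreover $|B_K|\le4\kappa m$ and $|V(H_K)\setminus B_K|<2^{p-1}$.

Induction gives sets $F_K$. Put $F=E(F_0)\cup\bigcup_KF_K$. The forests $T_K$ are edge-disjoint, so the cost bound holds.

Map the decompositions of the graphs $H_K/F_K$ into $H/F$, and attach their root bags to a new root bag, the image of $B\cup B_0$. Every vertex and edge of $H/F$ lies in a bag. The only vertices identified by this mapping are images of vertices of $B_0$, and these occur in all the root bags. So the bags containing any given vertex form a subtree. This completes the induction.

For the theorem, let $B$ be a single vertex, $p=\lceil\log_2n\rceil$ and $m=\lceil4\kappa p/\eta\rceil$. The recursion has depth $p$, and the sets $K\setminus B$ at each depth are disjoint. So it takes polynomial time. $\square$

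## 4 Generalized tree and tour covers

### 4.1 Graphs of small treewidth

**Lemma 5** *Given a tree decomposition of width $t$ and a nonempty set of required vertices, a cheapest tree or tour cover containing these vertices can be found in time $2^{O(t)}$ times a polynomial.*

**Proof:** A tour can be represented by a connected multigraph with even degrees that uses each edge at most twice. Add one required vertex to all bags, and use the Steiner tree dynamic program of Bodlaender, Cygan, Kratsch and Nederlof [7].

A state records which vertices of the bag are used and how the partial solution partitions them into components. For tours it also records their degree parities. Each edge to be covered has both ends in some bag, and there we reject the states that use neither end. We also reject states that omit a required vertex of the bag. A used vertex may be forgotten only if it is connected to a remaining bag vertex and, for tours, has even degree.

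Once the used set and the parities are fixed, a partial solution fits a completion exactly when the join of their two partitions has one block. The reduction of [7] takes a family of weighted partitions of a set of size $O(t)$. In time $2^{O(t)}$ times the size of the family, it returns a subfamily of size $2^{O(t)}$ that preserves the cheapest fitting partition for every completion. Applying it after each step gives the stated bound. $\square$

### 4.2 Algorithm

We need one more known result.

**(D)** (Cohen-Addad, Filtser, Klein and Le [15].) Given a vertex set $P$ in a $K_h$-minor-free graph, one can find in polynomial time a connected subgraph $S$ containing $P$ that preserves all distances between vertices of $P$ within a factor $1+\varepsilon$, with $c(S)$ at most a constant times $\mathrm{st}(P)$.

By Theorems 2 and 3 and (D), there is a constant $\gamma\ge1$ such that every subgraph $S$ built below has $c(S)\le\gamma\tau$.

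**(1)** Compute the pairs $(X,U)$ of Theorem 2. For each pair, compute the sets $P$ of Theorem 3. For each $P$, perform steps (2) to (5).

**(2)** Compute $S$ by (D). Let $T$ be a spanning tree of $S$, and let $H=G[V(S)]$. Declare required the vertex $r$ and every vertex of $H$ joined by an edge of $D$ to a vertex outside $H$.

**(3)** Apply Theorem 4 to $H$ and $T$ with $\eta=\varepsilon/\gamma$, obtaining $F$.

**(4)** By Lemma 5, find in $H/F$ a cheapest tree (resp. tour) that contains the images of the required vertices and covers the images of the edges of $D\cap E(H)$, including loops.

**(5)** Lift this solution to $H$, adding in full every component of $F$ whose image it visits.

**(6)** Output the cheapest solution found.

For tours, the lifting in step (5) works as follows. Each visited component of $F$ is a tree containing an even number of vertices of odd degree in the uncontracted edge set. Add once the edges of the join of these vertices in that tree, and add its other edges twice. The result is connected and has even degrees.

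### 4.3 Performance guarantee

**Proof of Theorem 1:** The lists in step (1) have polynomial size. The width in step (3) is at most a constant times $\log n$, so step (4) takes polynomial time.

Every edge of $D$ has an end in $U\subseteq V(H)$. If it has only one end in $H$, that end is required. Otherwise it is covered in step (4), and it remains covered after step (5) because visited components of $F$ are added in full. So every solution produced is feasible.

Let $Z$ be the vertex set of an optimal solution through $r$, of cost $\mathrm{OPT}\ge\tau$. Take the pair $(X,U)$ that Theorem 2 provides for $Z$, and put $Z'=(Z\cap U)\cup X$. Every edge of $D$ has an end in $X$ or both ends in $U$, so $Z'\subseteq U$ is a vertex cover of $D$. Add to the optimal solution the connecting edges of Theorem 2, doubled in the case of a tour. This shows that some tree (resp. tour) through $Z'$ costs at most $(1+2\varepsilon)\mathrm{OPT}$.

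For trees, choose the set $P$ that Theorem 3 provides for $Z'$. For tours, choose any $P$ and shortcut the tour to $Z'$. In both cases, (D) shows that $S$ contains a cover of $D$ through $r$ of cost at most

$$(1+\varepsilon)(1+17\varepsilon)(1+2\varepsilon)\,\mathrm{OPT}.$$

This cover lies in $H$, so it contains all required vertices. Its image in $H/F$ therefore gives a feasible solution for step (4) of no greater cost. Step (5) adds at most $2c(F)\le2\varepsilon\tau$. The output costs $(1+O(\varepsilon))\mathrm{OPT}$ with an absolute implied constant, and rescaling $\varepsilon$ proves the theorem. $\square$

## 5 Open problems and discussion

The exponent of our running time depends on $\varepsilon$, mainly because of the factor $\log n$ in Theorem 4. We do not know whether time $f(h,\varepsilon)\,n^{O_h(1)}$ is possible.

Section 1 uses the fact that each covering constraint involves two vertices: a cover that avoids one of them must contain the other. It would be interesting to extend Theorem 1 to larger groups, assuming that the graph stays minor-free when a new vertex is joined to each group.

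Theorem 2 holds in all graphs, but we have not derived better factors for general graphs from it. It also uses the ellipsoid method, so it does not answer the question in [26] about purely combinatorial algorithms.
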